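# The least actuator bound in model reference adaptive control under state and input constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** Chattopadhyay, Sukumar and Natarajan gave an offline condition, $M_u\ge M_KM_x-m_lf_M$, under which an adaptive controller respects state and input bounds for single-input plants with matched uncertainty. When best tuned, it certifies every actuator bound above $U=(M_K\gamma-m_l)f_M$, where $\gamma$ is the peak-to-peak gain of the reference model. We determine how far $U$ can be lowered. For each stable controllable reference model, the possible saving is $O(m_lf_M)$, however large the uncertainty $M_K/m_l$ is. This remains true if the plant is known and its state need only stay bounded. It holds for all controllers when the initial state ranges over the reachable set of the model. It also holds from rest, for controllers that apply the ideal input until it first saturates. In the first setting we obtain the sharp answer for an open dense set of models: as $M_K/m_l\to\infty$, the least bound is $U-(c+o(1))m_l^2f_M/M_K$, with $c$ explicit. An adaptive controller with exact state measurements attains this value.

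## 1 Introduction

An actuator has to be selected before the plant parameters are known. A designer therefore needs to know which actuators are large enough for a whole class of plants, and also which are too small for any controller.

Model reference adaptive control (MRAC) offers several answers to the first question. Kárason and Annaswamy [2] and Lavretsky and Hovakimyan [3] established regions of stability under saturation. State constraints were added through barrier Lyapunov functions [4, 5] and control barrier functions [6]. Chattopadhyay, Sukumar and Natarajan [1] combined a barrier Lyapunov function with reference modification and obtained the test
$$M_u\ge M_KM_x-m_lf_M. \tag{1.1}$$
Here $M_u$, $M_x$ and $f_M$ bound the input, the state and the command. The constant $M_K$ bounds the unknown feedback gain from above, and $m_l$ bounds the unknown feedforward gain from below. All of these results are sufficient conditions.

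Less is known about the second question. For a known plant, unstable modes confine the state to a null controllable region [7], and invariance conditions restrict the input at the boundary of a constraint set [8]. Yoon, Hussain and Annaswamy [9] recently characterized the feasibility of a particular barrier-based governor for known plants. They also give a first-order example in which every input fails. Ho [10] found the minimax state peak for scalar discrete-time adaptive control. To our knowledge, no earlier result shows that a test such as (1.1) is nearly necessary for a given reference model of arbitrary order.

There is reason to expect (1.1) to be conservative. It replaces $|K^\top X|$ by a product of norms, and it never lets the modified command exceed $f_M$. We ask two questions.

1. *Can another controller work with a much smaller actuator?* Not if it must handle the initial states that the reference model can reach. Theorems 1 and 2 give matching bounds for an open dense set of models. For these models, the best tuned form of (1.1) is exact when the state margin tends to zero.

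2. *Does starting from rest help?* Very little, if the command is left unchanged until the input saturates. For every reference model, Theorem 3 constructs a plant and a command that pass the point of no return before any saturation occurs.

The table lists the possible saving in units of $m_lf_M$, for fixed $M_x>\gamma f_M$ and $\kappa=M_K/m_l\to\infty$. The classes of models are defined in Section 2.

| Reference model | Reachable initial states | From rest |
|---|---|---|
| Any | $O(1)$ | $O(1)$ |
| Static | $0$ | $0$ |
| Transversal, not static | $(c+o(1))/\kappa$, $c>0$ | $\Theta(1/\kappa)$ |
| Example 2 | $\Theta(1)$ | $\Theta(1)$ |

Section 2 states the problem. Sections 3 and 4 answer the two questions, Section 5 gives examples, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $Y_+=\max(Y,0)$, and $\operatorname{sat}$ is the projection onto $[-M_u,M_u]$. Unspecified constants may depend on the reference model, but not on the plant, $\kappa$, $M_l$ or $M_x$.

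## 2 Problem Statement

Under the matching conditions of [1], the plant and the reference model are
$$\dot X=A_mX+B_mr,\qquad r=\frac{u-K^\top X}{l}, \tag{2.1}$$
$$\dot X_m=A_mX_m+B_mf, \tag{2.2}$$
with $X,X_m\in\mathbb R^n$ and scalar $u,f$. Thus $r$ is the command that the plant actually follows. The sign of $l$ is known, and we take it to be positive.

**Assumption 1.** *$A_m$ is Hurwitz and $(A_m,B_m)$ is controllable. The plants are all pairs $(K,l)$ with $\|K\|\le M_K$ and $0<m_l\le l\le M_l$. The commands are all continuous $f$ with $|f|\le f_M$. The state is measured exactly.*

This assumption is in force throughout. Divide $X$ and $f$ by $f_M$, divide $K$ and $l$ by $m_l$, and divide $u$ by $m_lf_M$. We may then assume
$$f_M=m_l=1,\qquad M_K=\kappa.$$

Let
$$\mathcal R_T=\Big\{\int_0^Te^{A_ms}B_m\,r(s)\,ds:\ r\text{ measurable},\ |r|\le1\Big\},\qquad \mathcal R=\mathcal R_\infty,\qquad \gamma=\max_{x\in\mathcal R}\|x\|.$$
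For $T>0$ these sets are compact, convex and symmetric. By controllability each contains a ball about the origin. Splitting the integral gives
$$\mathcal R=e^{A_mT}\mathcal R+\mathcal R_T. \tag{2.3}$$
Hence $\mathcal R$ is invariant while $|r|\le1$, and $\mathcal R_T\subset\operatorname{int}\mathcal R$ for finite $T$.

The design in [1] requires $M_x$ to exceed a bound on $\|X_m\|$ that holds for all commands. No such bound is below $\gamma$, and $\gamma$ is valid for $X_m(0)\in\mathcal R$. The design can always be run with a state bound smaller than the prescribed one. The best use of (1.1) therefore certifies every $M_u$ above
$$U=\kappa\gamma-1.$$
We assume $U>0$ and write $M_x=\gamma+\eta$ with $0<\eta\le\infty$.

A measurable input is *admissible* if $|u(t)|\le M_u$ and $\|X(t)\|<M_x$ for all $t\ge0$. When $M_x=\infty$, the second condition means that $X$ is bounded.

For $X(0)=X_m(0)=0$, the ideal input is $u^*=K^\top X_m+lf$. An input is *faithful* if it equals $u^*$ before the first time at which $|u^*|\ge M_u$.

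**Problem 1.** *Determine the following two numbers.*

- *$M^*$ is the infimum of all $M_u>0$ for which every plant has an admissible input from every $X(0)\in\operatorname{int}\mathcal R$.*
- *$M^\circ$ is the infimum of all $M_u>0$ for which every plant has, for every command, a faithful admissible input from $X(0)=0$.*

A faithful trajectory lies in $\operatorname{int}\mathcal R$ when saturation first occurs, so $M^\circ\le M^*$.

**Remark 1.** Both definitions let the input depend on the true plant and on the future command. Lower bounds therefore apply to adaptive controllers as well. From rest, some tracking requirement is needed, because $u=0$ is admissible. Faithfulness is a weak form of the requirement in [1] that the reference be modified only under saturation. The controller of [1] is faithful when its initial estimates are correct, a case that its guarantee has to cover.

Call $x_*\in\mathcal R$ a *peak* if $\|x_*\|=\gamma$, and put
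$$\xi=x_*/\gamma,\qquad h(s)=\xi^\top e^{A_ms}B_m.$$
The function $h$ is analytic and not identically zero. The peak is *positive* if $h>0$ on some interval $(0,s_1)$. Exactly one of $\pm x_*$ is positive. Since $x_*$ maximizes $\xi^\top x$ over $\mathcal R$,
$$\gamma=\int_0^\infty|h(s)|\,ds,\qquad x_*=\int_0^\infty e^{A_ms}B_m\operatorname{Sign}h(s)\,ds.$$

Fix a positive peak. Let $\bar f$ be the piecewise constant function equal to $\operatorname{Sign}h(-t)$ for almost all $t<0$, and to $1$ for $t\ge0$. Let $\bar X$ be the bounded solution of (2.2) on $\mathbb R$ driven by $\bar f$, and let $\bar y=\xi^\top\bar X$. Then $\bar X(t)\in\mathcal R$ for all $t$, $\bar X(0)=x_*$, and $\bar X$ is smooth on $(-s_1,\infty)$. Define
$$b=\xi^\top B_m\ge0,\qquad \nu=A_mx_*+B_m,\qquad a=-\xi^\top A_m\nu.$$

**Lemma 1.** *At a positive peak, $\dot{\bar y}(0)=\xi^\top\nu=0$ and $-\ddot{\bar y}(0)=a\ge\|\nu\|^2/\gamma$.*

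*Proof.* The function $\|\bar X\|^2/2$ has a maximum at $t=0$. Its first two derivatives there are $\gamma\xi^\top\nu$ and $\|\nu\|^2-\gamma a$. ∎

The model is *static* if $\gamma=\|A_m^{-1}B_m\|$, so that a constant command produces a peak. If it is not static, then $\nu\ne0$ and $a>0$ at every positive peak.

The model is *transversal* if no peak is orthogonal to $B_m$. The positive peaks then form a compact set, and we define
$$c=\min_{\text{positive peaks}}\frac{a}{2b^2}. \tag{2.4}$$
For a static transversal model, $-A_m^{-1}B_m$ is a positive peak and $c=0$.

**Remark 2.** Transversal models form an open dense set. Let $\Pi$ be the orthogonal projection onto $B_m^\perp$. Transversality says that $\max_{\mathcal R}\|\Pi x\|<\gamma$, and both sides are continuous in $(A_m,B_m)$. For density, suppose a peak $z$ is orthogonal to $B_m$, and let $S=I+\sigma B_mz^\top$ with $\sigma\ne0$. The model $(SA_mS^{-1},B_m)$ has reachable set $S\mathcal R$. It is transversal because $\Pi S=\Pi$ and $\|Sz\|>\gamma$.

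## 3 Least actuator bound under state and input constraints

We begin with the classical obstruction caused by a real unstable mode [7], in a form suited to (2.1).

**Lemma 2.** *Let $l=1$, and let $p>0$ satisfy $K^\top(pI-A_m)^{-1}B_m=-1$. Put $q=-pK^\top(pI-A_m)^{-1}X$. Then*
$$\dot q=p(q+u). \tag{3.1}$$
*In particular, once $q>M_u$, the state is unbounded for every input with $|u|\le M_u$. Moreover, on an interval where $r=1$ and $X\in\mathcal R$, the function $\psi=-u$ satisfies, for large $p$,*
$$p(q-\psi)=\dot\psi+\ddot\psi/p+O(\kappa/p^2). \tag{3.2}$$

*Proof.* Write $q=w^\top X$. Then $w^\top B_m=p$ and $w^\top A_m=pw^\top+pK^\top$, which gives (3.1). Thus $p(q-\psi)=w^\top\dot X$. Now expand
$$w^\top=-K^\top\big(I+A_m/p+O(p^{-2})\big),$$
and use $\dot\psi=-K^\top\dot X$ and $\ddot\psi=-K^\top A_m\dot X$. ∎

**Theorem 1.** *Let $x_*$ be a positive peak with $b>0$, and put $d=\|(I-\xi\xi^\top)A_m^\top\xi\|/b$. Then:*

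1. *If $\kappa\ge d$, then $M^*\ge\gamma\sqrt{\kappa^2-d^2}-1$ for every $M_x$.*
2. *There is a constant $C$ such that $M^*\ge U-C\kappa^{1/3}\eta^{2/3}$ for all $\kappa$ and $\eta$.*
3. *As $\kappa\to\infty$, $M^*\ge U-\dfrac{a}{2b^2\kappa}-O(\kappa^{-2})$, uniformly in $M_x$.*

*(Proof of statement 1:)* Let $\omega=\sqrt{\kappa^2-d^2}-1/\gamma$. We may assume $\omega>0$. Take $l=1$ and $K=A_m^\top\xi/b-\omega\xi$. Lemma 1 gives $\xi^\top A_m\xi=-b/\gamma$, so
$$\|K\|^2=(\omega+1/\gamma)^2+d^2=\kappa^2.$$
For this plant, $y=\xi^\top X$ obeys $\dot y=b(\omega y+u)$. If $M_u<\omega\gamma$, start at $\theta x_*$ with $\theta<1$ close to $1$. This point is in $\operatorname{int}\mathcal R$, and $y$ diverges from it. ∎

*(Proof of statement 2:)* Choose $s_0\in(0,s_1)$ with $h\ge b/2$ on $[0,s_0]$. Choose $C_1\ge\gamma/s_0^2$ with $\gamma-\bar y(t)\le C_1t^2/2$ on $[-s_0,0]$.

Suppose $M_u=U-\varepsilon$, with $0<\varepsilon<U$, has the property that defines $M^*$. Put $s=\sqrt{\varepsilon/(C_1\kappa)}\le s_0$, and take $l=1$ and $K=-\kappa\xi$. On $[-s,0]$, the input that generates $\bar X$ is
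$$\bar u=1-\kappa\bar y\le-M_u-\varepsilon/2.$$
Hence every admissible input satisfies $u-\bar u\ge\varepsilon/2$ there.

The impulse response of this plant from $u$ to $\xi^\top X$ is
$$h+\kappa\,h*h+\kappa^2\,h*h*h+\cdots,$$
which is at least $b/2$ on $[0,s]$. Start the plant at time $-s$ from $\theta\bar X(-s)$, with $\theta<1$. Then
$$\xi^\top X(0)\ge\gamma+bs\varepsilon/4-o(1)\qquad\text{as }\theta\uparrow1.$$
Therefore $\eta\ge b\varepsilon^{3/2}/(4\sqrt{C_1\kappa})$, which is the claim. ∎

*(Proof of statement 3:)* Again take $l=1$ and $K=-\kappa\xi$. We have
$$\kappa\xi^\top(pI-A_m)^{-1}B_m=\kappa b/p+O(\kappa/p^2).$$
By the intermediate value theorem, Lemma 2 applies with some $p=\kappa b+O(1)$.

Along $\bar X$, near $t=0$, we have $\psi=\kappa\bar y-1$. At $t=-1/p$, Lemma 1 gives
$$\psi=U-\frac{\kappa a}{2p^2}+O(\kappa^{-2}),\qquad \dot\psi+\frac{\ddot\psi}{p}=O(\kappa^{-1}).$$
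By (3.2), the value of $q$ at $\bar X(-1/p)$ is $U-a/(2b^2\kappa)+O(\kappa^{-2})$. If $M_u$ is smaller than this value, the state diverges from nearby points of $\operatorname{int}\mathcal R$. ∎

We now construct a controller that matches these bounds. It first identifies the plant. Finite-time identification from exact data is a known idea, see [11], and the following version is enough here.

**Lemma 3.** *Suppose that on some interval $u$ is not almost everywhere equal to a fixed linear function of $X$. Then the record of $(X,u)$ on that interval determines $(K,l)$.*

*Proof.* Suppose $v^\top X+v_0u=0$ almost everywhere. Then $v_0=0$. Put $A=A_m-B_mK^\top/l$. Differentiating and using the hypothesis again gives $v^\top B_m=0$ and $v^\top AX=0$. By repetition, $v^\top A^jB_m=0$ for all $j$, so $v=0$.

Thus $u$ and the components of $X$ are linearly independent functions. The record determines $r$ through $B_mr=\dot X-A_mX$. It therefore determines the coefficients $1/l$ and $K/l$ in (2.1). ∎

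After identification we use the law of [1] with exact gains,
$$u=\operatorname{sat}(K^\top X+lf). \tag{3.3}$$
Under this law, $r$ is the point nearest to $f$ in the interval with endpoints $(-K^\top X\pm M_u)/l$. This yields the observation on which [1] rests:
$$|K^\top X|\le M_u+l\quad\Longrightarrow\quad|r|\le1. \tag{3.4}$$

To go below $U$, the controller must survive brief violations of this condition. Let $M_u=U-\varepsilon$ with $0<\varepsilon\le1/2$. Call a plant *critical* if $\gamma\|K\|>M_u+l$. For all other plants, (3.4) keeps $X$ in $\mathcal R$. For a critical plant, put
$$k=\|K\|/l,\qquad \zeta=-K/\|K\|,\qquad y=\zeta^\top X,\qquad Y=ky-M_u/l-1.$$
Then
$$0<k\gamma-M_u/l-1\le(1+\varepsilon)/l-1\le\varepsilon.$$
So $Y\le\varepsilon$ on $\mathcal R$ and $l<1+\varepsilon$. Also $\|K\|>\kappa-\varepsilon/\gamma$, so $\kappa/2\le k\le\kappa$ for large $\kappa$. If $X\in\mathcal R$ and $Y\ge0$, then $\gamma-y\le2\varepsilon/\kappa$, and hence
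$$\gamma-\|X\|\le2\varepsilon/\kappa,\qquad \|X-\gamma\zeta\|^2\le4\gamma\varepsilon/\kappa. \tag{3.5}$$
Violations can thus begin only near a peak.

**Lemma 4.** *Suppose the model is not static. Fix $\delta\in(0,1)$ and a peak $z$, and put*
$$\beta_z=z^\top B_m/\gamma,\qquad \alpha_z=-z^\top A_m(A_mz+B_m)/\gamma.$$
*If $\beta_z\ge0$, then $\alpha_z>0$. Further, there are positive constants $\rho,T,T',\varepsilon_0,\kappa_0,C$ with the following property.*

*Let $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$. Let a critical plant start at $X(0)\in\mathcal R$ with $Y(0)\ge0$ and $\|X(0)-z\|<\rho$. If $\beta_z\ge0$, assume also that*
$$2\kappa\varepsilon(\zeta^\top B_m)^2\le\delta^2\alpha_z. \tag{3.6}$$
*Apply (3.3) with $f=1$ for a time $T$, and then with $f=0$ for a time $T'$. Then $\|X\|\le\gamma+C\varepsilon^{3/2}\kappa^{-1/2}$ throughout, and $X(T+T')\in\mathcal R$.*

*Proof.* If $z$ is positive, then $\alpha_z=a>0$. Otherwise $z=-x_*$ with $x_*$ positive, and $\beta_z=-b$. If $b=0$, then $h'(0)\ge0$ and $\alpha_z=a+2h'(0)>0$. If $b>0$, Lemma 1 gives $z^\top(A_mz+B_m)/\gamma=-2b$.

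*Choice of constants.* If $\beta_z\ge0$, choose $\alpha_-<\alpha_z<\alpha_+$ so close to $\alpha_z$ that
$$\alpha_0:=\alpha_--\delta\sqrt{\alpha_z\alpha_+}>0.$$
Choose $\rho\in(0,1)$ such that the conditions $\|X-z\|\le2\rho$, $\|\gamma\zeta-z\|\le2\rho$ and $1\le r\le1+\rho$ imply $y\ge\gamma/2$ and
$$\dot y\le-b\quad\text{if }\beta_z<0,\qquad\quad -\alpha_+\le\zeta^\top A_m\dot X\le-\alpha_-\quad\text{if }\beta_z\ge0. \tag{3.7}$$
Choose $T$ such that solutions with $|r|\le2$ that start within $\rho$ of $z$ stay within $2\rho$ of $z$ on $[0,T]$.

For large $\kappa$, the condition on $\zeta$ follows from (3.5). Also $ky\ge1$, so (3.3) with $f=1$ gives $r=1+Y_+$. Thus (3.7) holds on $[0,T]$ as long as $Y\le\rho$. We show that, for a constant $\Delta>0$,
$$\int_0^TY_+\,dt=O(\varepsilon^{3/2}\kappa^{-1/2}),\qquad y(T)\le\gamma-\Delta. \tag{3.8}$$

*The case $\beta_z<0$.* Take $\varepsilon_0<\rho$. Then $Y$ starts at most at $\varepsilon$ and decreases at rate at least $kb$. The integral is at most $\varepsilon^2/(2kb)$, and we can take $\Delta=bT$.

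*The case $\beta_z\ge0$.* Put $\beta=\zeta^\top B_m$ and $V=\sqrt{2k\varepsilon\alpha_+}$. By (3.6), $|\beta|V\le\alpha_--\alpha_0$.

Let $Y^0$ denote $Y$ along the solution from $X(0)$ with $r\equiv1$. That solution stays in $\mathcal R$, so $Y^0\le\varepsilon$. Also $\ddot Y^0\ge-k\alpha_+$ on $[0,T]$. Hence
$$\dot Y^0(0)\le\frac{\varepsilon-Y(0)}{t}+\frac{k\alpha_+t}{2}\qquad(0<t\le T).$$
Take $t=V/(k\alpha_+)$, which is at most $T$ for large $\kappa$. This gives
$$\dot Y(0)=\dot Y^0(0)+k\beta Y(0)\le V-kY(0)\Big(\frac{\alpha_+}{V}-\beta\Big)\le V.$$

Along the actual solution, $\dot Y$ is Lipschitz, and (3.7) gives $\ddot Y\le k(|\beta||\dot Y|-\alpha_-)$ almost everywhere. The right side is at most $-k\alpha_0$ when $|\dot Y|\le V$. By comparison,
$$\dot Y(t)\le\max\{V-k\alpha_0t,\,-V\}.$$
Thus $Y\le(1+\alpha_+/\alpha_0)\varepsilon$. This is below $\rho$ when $\varepsilon_0$ is small, so the estimates hold on all of $[0,T]$.

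Both $Y$ and $\dot Y$ are negative after the time
$$t_1=\frac{2V}{k\alpha_0}+\frac{\varepsilon}{V}=O\big(\sqrt{\varepsilon/\kappa}\big).$$
This proves the first part of (3.8). For large $\kappa$ we have $t_1\le T/2$. After $t_1$ we have $y<\gamma$, $\dot y<0$ and $\ddot y\le-\alpha_-$. The second part follows with $\Delta=\alpha_-T^2/8$.

*Return to $\mathcal R$.* Choose $T'$ so short that, with $r=0$, $y$ changes by at most $\min(\Delta,\gamma)/2$ in time $T'$. For large $\kappa$,
$$0\le ky\le k(\gamma-\Delta/2)\le M_u/l$$
during this time. So (3.3) with $f=0$ does give $r=0$.

Write $X=X^0+e$, where $X^0$ starts at $X(0)$ and is driven by $r=1$ and then by $r=0$. Then $X^0\in\mathcal R$, and $\|e\|\le C\varepsilon^{3/2}\kappa^{-1/2}$ by (3.8). For large $\kappa$, $e(T+T')$ lies in $\mathcal R_{T'}$. Since $X^0(T+T')\in e^{A_mT'}\mathcal R$, identity (2.3) completes the proof. ∎

Call $M_u$ *attainable* if one causal controller, which does not know $(K,l)$, produces an admissible input for all plants, all commands and all $X(0)\in\operatorname{int}\mathcal R$. An attainable value is at least $M^*$.

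**Theorem 2.**

1. *$U$ is attainable for every model and every $\eta>0$.*
2. *Let the model be transversal and not static, and let $0<c'<c$. There are constants $\kappa_0$ and $C$ such that $U-\varepsilon$ is attainable whenever $\kappa\ge\kappa_0$, $0<\varepsilon\le c'/\kappa$ and $\eta>C\varepsilon^{3/2}\kappa^{-1/2}$.*
3. *Suppose the model is not static and, for some $L$,*
$$(B_m^\top x)^2\le L(\gamma-\|x\|)\qquad\forall\,x\in\mathcal R. \tag{3.9}$$
*Then there is an $\varepsilon>0$ such that, for each fixed $\eta>0$, $U-\varepsilon$ is attainable for all large $\kappa$.*

Statement 1 is essentially the guarantee of [1]. We include its proof because the other statements use the same controller.

*(Proof of statement 1:)* If $X(0)\ne0$, apply $u=0$ and then $u=M_u$, for times so short that $X$ stays in $\mathcal R$ for every plant. This input jumps, so it is not a linear function of $X$.

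If $X(0)=0$, apply (3.3) with fixed prior estimates of $(K,l)$ until $X$ reaches the boundary of a small centered ball inside $\mathcal R$. If this never happens, the constraints hold. If it does, the input was not a linear function of $X$, since linear feedback would leave the plant at rest.

In either case Lemma 3 gives $(K,l)$. Apply (3.3) from then on. Since $|K^\top X|\le\kappa\gamma\le U+l$ on $\mathcal R$, (3.4) keeps $X$ in $\mathcal R$. ∎

*(Proof of statement 2:)* Choose $\delta<1$ with $\delta^2>c'/c$. At a peak with $\beta_z>0$, definition (2.4) gives
$$2\kappa\varepsilon\beta_z^2\le(c'/c)\alpha_z.$$
After shrinking the ball about $z$ supplied by Lemma 4, (3.5) therefore implies (3.6) for large $\kappa$. Finitely many of the balls cover the set of peaks. By (3.5) and compactness, for large $\kappa$ they also cover every $X\in\mathcal R$ with $Y\ge0$.

Use the controller of statement 1 with one addition. If the plant is critical and $|K^\top X|\ge M_u+l$, suspend the command, carry out the whole maneuver of Lemma 4, and then resume. When $K^\top X>0$, use the mirror image of the maneuver under $(X,u)\mapsto(-X,-u)$.

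Between maneuvers, (3.4) keeps $X$ in $\mathcal R$. Each maneuver respects the state bound and ends in $\mathcal R$. Their durations are bounded below, so switching times cannot accumulate. ∎

*(Proof of statement 3:)* By (3.9), $\beta_z=0$ at every peak. At any $X\in\mathcal R$ with $Y\ge0$, (3.5) and (3.9) give
$$\gamma|\zeta^\top B_m|\le|B_m^\top X|+\|B_m\|\,\|X-\gamma\zeta\|=O\big(\sqrt{\varepsilon/\kappa}\big).$$
The left side of (3.6) is therefore $O(\varepsilon^2)$. Take $\delta=1/2$ and a finite cover as above. A small fixed $\varepsilon$ then satisfies (3.6) for each ball, and the same controller applies. ∎

**Corollary 1.** *Let the model be transversal and not static. For each fixed $M_x\in(\gamma,\infty]$,*
$$M^*=\kappa\gamma-1-\frac{c+o(1)}{\kappa}\qquad(\kappa\to\infty).$$
*For large $\kappa$, and uniformly in $\eta$, the saving $U-M^*$ lies between two positive constant multiples of $\min\{\kappa^{1/3}\eta^{2/3},\,1/\kappa\}$. For every fixed $\kappa$, $M^*\to U$ as $\eta\to0$.*

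*Proof.* Combine Theorem 1, at a peak attaining (2.4), with Theorem 2. For the uniform statement take $c'=c/2$ and $\varepsilon=\min\{c'/\kappa,\ \kappa^{1/3}(\eta/(2C))^{2/3}\}$. ∎

**Remark 3.** A state margin of order $\kappa^{-2}$ already gives any fixed fraction, less than one, of the saving available with an unlimited margin. Relaxing the state constraint is thus of almost no help in reducing the actuator.

## 4 Least actuator bound for MRAC started from rest

Theorem 1 places the plant at an unfavorable state. We now have to steer it there without saturating the input, since a single saturation would release a faithful controller from following the command.

**Lemma 5.** *Let $K$, $p$ and $q$ be as in Lemma 2. Let $f$ be measurable on $(-\infty,t_*]$ with $|f|\le1$. Let $X$ be the corresponding bounded solution of (2.2), and let $u=K^\top X+f$. If*
$$q(t_*)>\operatorname*{ess\,sup}_{t\le t_*}|u(t)|,$$
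*then $M^\circ\ge q(t_*)$ for every $M_x$.*

*Proof.* Let $\chi$ vanish before $t_*-N$ and rise linearly to $1$ at $t_*$. The response from rest to $\chi f$ is $\chi X+e$, where $\dot e=A_me-\dot\chi X$. Hence $e=O(1/N)$ uniformly.

Next replace $\chi f$ by its moving average over $[t-1/N,t]$. This gives a continuous command. By linearity and time invariance, averaging does not increase the supremum of the ideal input, and it changes the state by $O(1/N)$.

For large $N$ we thus have a command from rest whose ideal input $u_N$ and final value $q_N$ satisfy $\max|u_N|<q_N$, with $q_N\to q(t_*)$. Given $0<M_u<q_N$, scale this command by a factor $\sigma\in(0,1]$ such that
$$\sigma\max|u_N|<M_u<\sigma q_N.$$
Extend it continuously beyond $t_*$. Every faithful input equals $\sigma u_N$ up to $t_*$, and Lemma 2 then gives divergence. ∎

We will use a small modification of $\bar f$. There is one obstacle. If $\bar f$ switched near $\pm x_*$, the ideal input would jump in magnitude to about $\kappa\gamma+1$ and saturate. The next lemma excludes this, even in the remote past. Its proof uses the standard recurrence of rotations on a torus.

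**Lemma 6.** *At a positive peak with $b>0$, we have $\inf_{t\le0}\bar f(t)\bar y(t)>-\gamma$. Consequently $|\bar f-\kappa\bar y|\le U$ on $(-\infty,0]$ for all large $\kappa$.*

*Proof.* Let $S\subset(0,\infty)$ be the locally finite set of sign changes of $h$. We first show that
$$\sup_{s\in S}|\bar y(-s)|<\gamma. \tag{4.1}$$
Suppose instead that $|\bar y(-s_j)|\to\gamma$ with $s_j\in S$. We have
$$\bar y(-s)=\int_0^\infty h(t)\operatorname{Sign}h(t+s)\,dt.$$
So, along a subsequence and for one fixed choice of sign,
$$\pm\operatorname{Sign}h(s_j+\cdot)\to\operatorname{Sign}h\quad\text{almost everywhere on }(0,\infty). \tag{4.2}$$

We may assume $s_j\to\infty$. Otherwise some $s\in S$ occurs infinitely often, and $\operatorname{Sign}h(s+\cdot)=\pm\operatorname{Sign}h$ almost everywhere. All positive multiples of $s$ then belong to $S$, and we can use $s_j=2js$. By (4.2), for each $s\in S$ there are $s_j'\in S$ with $s_j'-s_j\to s$.

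Write
$$h(t)=\sum_{i=1}^Nt^{d_i}e^{-\sigma_it}P_i(\phi(t)).$$
Here $\phi(t)=(\omega_1t,\dots,\omega_mt)$ modulo $2\pi$ takes values in a torus, and each $P_i$ is a trigonometric polynomial. Order the terms so that each weight $t^{d_i}e^{-\sigma_it}$ is of smaller order than the preceding one as $t\to\infty$.

Let $Z$ be the closed set of limits of $\phi$ along sequences in $S$ that tend to infinity. Pass to a subsequence with $\phi(s_j)\to\theta$. Then $\theta\in Z$ and $\phi(S)+\theta\subset Z$. Since $Z\subset\overline{\phi(S)}$, also $Z+\theta\subset Z$. Positive multiples of $\theta$ come arbitrarily close to $0$, and therefore
$$0\in Z,\qquad \phi(S)\subset Z.$$

Suppose $P_1,\dots,P_{i-1}$ vanish on $Z$, and hence on $\phi(S)$. Divide the equation $h(s)=0$ by the $i$-th weight, and let $s\to\infty$ in $S$. This shows that $P_i$ vanishes on $Z$. By induction all $P_i$ vanish at $0$. Thus $b=h(0)=0$, a contradiction, and (4.1) follows.

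On an interval where $\bar f$ is constant, $x=\bar f\bar X$ lies in $\mathcal R$ and obeys $\dot x=A_mx+B_m$. If $\xi^\top x\le-\gamma+\rho$, then $\|x+x_*\|^2\le2\gamma\rho$. At $x=-x_*$, Lemma 1 gives $\xi^\top\dot x=2b$. We can therefore choose $\rho>0$ such that:

- $\xi^\top\dot x\ge b$ whenever $\xi^\top x\le-\gamma+\rho$;
- $|\bar y(-s)|<\gamma-\rho$ for all $s\in S$.

Suppose $\bar f\bar y\le-\gamma+\rho$ at some time. In backward time, this quantity decreases at rate at least $b$ until the preceding switch. Such a switch exists because $\bar y$ is bounded, and it contradicts the second property.

Hence $\bar f\bar y>-\gamma+\rho$. It follows that $1-\kappa\bar f\bar y\in[-U,U]$ once $\kappa\rho\ge2$. ∎

For a positive peak of a model that is not static, let $\tau$ be the least $s>0$ with $\bar X(-s)=\pm x_*$. Put $\tau=\infty$ if there is none. Since $\nu\ne0$, such times do not accumulate at zero. Define
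$$\vartheta_T=\frac1\gamma\int_T^\infty|h(s)|\,ds,\qquad \vartheta=\vartheta_\tau\in[0,1).$$
As in the last proof, $\tau<\infty$ forces $\operatorname{Sign}h$ to be periodic. In all other cases $\vartheta=0$.

**Theorem 3.** *The following bounds hold uniformly in $M_x\in(\gamma,\infty]$.*

1. *$M^\circ\ge\kappa\|A_m^{-1}B_m\|-1$. In particular, $M^\circ=M^*=U$ for a static model.*
2. *If the model is not static and has a positive peak with $b>0$, then*
$$M^\circ\ge U-\Big(\frac{a}{2b^2(1-\vartheta)}+o(1)\Big)\frac1\kappa\qquad(\kappa\to\infty).$$
3. *For every model there is a constant $C$ such that $U-C\le M^\circ\le M^*\le U$ for all $\kappa$.*

We take $l=1$ in all three proofs.

*(Proof of statement 1:)* Put $x_e=-A_m^{-1}B_m$ and $K=-\kappa x_e/\|x_e\|$. We may assume $\kappa\|x_e\|>1$. The function $-K^\top(pI-A_m)^{-1}B_m$ exceeds $1$ at $p=0$ and tends to $0$ as $p\to\infty$. So Lemma 2 applies for some $p>0$.

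Take $f=e^{\sigma t}$ on $t\le0$, with $0<\sigma<p$. All signals are multiples of $e^{\sigma t}$, and (3.1) gives $u=-(1-\sigma/p)q$. As $\sigma\to0$, $q(0)$ tends to $\kappa\|x_e\|-1$. Lemma 5 gives the lower bound, and Theorem 2 gives equality for static models. ∎

*(Proof of statement 2:)* Fix $T\in(0,\tau)$. Use the command $(1-\mu)\bar f$ before time $-T$, and $\bar f$ afterwards. The response is
$$X(t)=\begin{cases}(1-\mu)\bar X(t),&t\le-T,\\ \bar X(t)-\mu e^{A_m(t+T)}\bar X(-T),&t\ge-T.\end{cases} \tag{4.3}$$
Note that $\xi^\top e^{A_mT}\bar X(-T)=\vartheta_T\gamma$. Choose $s_0\in(0,\min(T,s_1))$ such that $\bar y\ge\gamma/2$ and $\ddot{\bar y}\le-a/2$ on $[-s_0,0]$.

Take $K=-\kappa\xi$ and $p=\kappa b+O(1)$, as in Theorem 1. Fix constants
$$\Lambda>\frac1b,\qquad D>\frac{a\Lambda^2}{2(1-\vartheta_T)},$$
and put $t_*=-\Lambda/\kappa$ and $\mu=D/(\gamma\kappa^2)$. For large $\kappa$ we estimate the ideal input on three intervals.

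- On $(-\infty,-T)$, Lemma 6 gives $|u|\le(1-\mu)U=U-D/\kappa+O(\kappa^{-2})$.
- On $[-T,-s_0]$, we have $\bar X\ne\pm x_*$, so $\max|\bar y|<\gamma$. Hence $U-|u|$ is at least a positive multiple of $\kappa$.
- On $[-s_0,t_*]$, the function $\psi=-u=\kappa\xi^\top X-1$ is positive and concave.

Taylor expansion of (4.3) gives
$$\psi(t_*)=U-\frac{a\Lambda^2/2+\vartheta_TD}{\kappa}+O(\kappa^{-2}),\qquad \dot\psi(t_*)=a\Lambda+o(1),\qquad \ddot\psi(t_*)=-\kappa(a+o(1)).$$
Thus $\psi$ increases on the third interval. By the choice of $D$, $\psi(t_*)$ exceeds $U-D/\kappa$ and is the supremum of $|u|$ on $(-\infty,t_*]$. By (3.2),
$$p\big(q(t_*)-\psi(t_*)\big)=a(\Lambda-1/b)+o(1)>0.$$
Lemma 5 gives $M^\circ\ge U-D/\kappa$ for large $\kappa$. Finally, $D$ can be brought arbitrarily close to $a/(2b^2(1-\vartheta))$ by letting $\Lambda\downarrow1/b$ and $T\uparrow\tau$. ∎

*(Proof of statement 3:)* Only the first inequality remains, and only for large $\kappa$. By statements 1 and 2, we may assume that the model is not static and has a positive peak with $b=0$. Then $h'(0)\ge0$.

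Put $v=2B_m/\|B_m\|^2$, which is orthogonal to $\xi$, and take
$$K=-\omega(\xi+\kappa^{-1/2}v),\qquad \omega=\kappa\big(1+\|v\|^2/\kappa\big)^{-1/2}.$$
Then $\|K\|=\kappa$. At $p=\sqrt\kappa$, the quantity $-K^\top(pI-A_m)^{-1}B_m$ tends to $2+h'(0)>1$ as $\kappa\to\infty$. Lemma 2 therefore applies with some $p\ge\sqrt\kappa$.

Choose $T\in(0,s_1)$ such that $\bar y\ge\gamma/2$ and $\ddot{\bar y}\le-a/2$ on $[-T,0]$. Use (4.3) with $\mu=D/(\gamma\kappa)$, and put $t_*=-\Lambda/\sqrt\kappa$. Before time $-T$,
$$|u|\le(1-\mu)\kappa\gamma+1=\kappa\gamma+1-D.$$
On $[-T,0]$, $\psi/\kappa$ converges to $\bar y$ together with two derivatives. So $\psi$ is positive and concave there. Using $v^\top x_*=0$, we obtain
$$\psi(t_*)=\kappa\gamma-C_\Lambda-\vartheta_TD+o(1),$$
$$\dot\psi(t_*)=\sqrt\kappa\,\big(a\Lambda+v^\top\nu+o(1)\big),\qquad \ddot\psi(t_*)=-\kappa(a+o(1)),$$
where $C_\Lambda=1+\gamma\|v\|^2/2+a\Lambda^2/2+\Lambda v^\top\nu$.

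Choose $\Lambda>0$ with $a\Lambda+v^\top\nu>a$. Then choose $D>0$ with $(1-\vartheta_T)D>C_\Lambda+1$. For large $\kappa$, $\psi(t_*)$ is again the supremum of $|u|$ on $(-\infty,t_*]$. By (3.2) and $p\ge\sqrt\kappa$,
$$p\big(q(t_*)-\psi(t_*)\big)\ge\sqrt\kappa\,\big(a\Lambda+v^\top\nu-a+o(1)\big)>0.$$
Lemma 5 yields $M^\circ\ge\kappa\gamma-O(1)$. ∎

**Remark 4.** For a transversal model that is not static, Corollary 1 and Theorem 3 give $U-M^\circ=\Theta(1/\kappa)$ at fixed $M_x$. The leading constant equals $c$ if some peak attaining (2.4) has $\vartheta=0$. Otherwise we have determined it only up to the factor $1/(1-\vartheta)$.

### 4.1 Effect of an earlier reference modification

Some designs, such as [3], intervene before the input reaches $M_u$. The bounds on $M^*$ cover them, but those on $M^\circ$ do not. Even from rest, however, an earlier trigger cannot remove the linear growth in $\kappa$ when $n\ge2$.

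**Theorem 4.** *Let $n\ge2$ and $0<\theta\le1$. In the definition of $M^\circ$, require $u=u^*$ only until $|u^*|$ first reaches $\theta M_u$. The resulting least bound is at least $c_1\kappa-C$, where $c_1>0$ and $C$ do not depend on $\theta$.*

*Proof.* By controllability, $v_1=(I-A_m)^{-1}B_m$ and $v_2=(I-A_m)^{-2}B_m$ are linearly independent. Let $v\ne0$ be the component of $v_2$ orthogonal to $v_1$. For large $\kappa$, take $l=1$ and
$$K=-\frac{v_1}{\|v_1\|^2}-\sqrt{\kappa^2-\|v_1\|^{-2}}\,\frac{v}{\|v\|}.$$
Lemma 2 applies with $p=1$. The command $e^t$ on $t\le0$ has ideal input identically zero, and $q(0)=-K^\top v_2=\kappa\|v\|+O(1)$.

In the proof of Lemma 5 we now have $\max|u_N|\to0$. For any $0<M_u<q(0)$, the scaled command can therefore be chosen with $\sigma\max|u_N|<\theta M_u$ and $\sigma q_N>M_u$. ∎

## 5 Numerical examples

**Example 1 (a transversal model).** Let
$$A_m=\begin{bmatrix}-1&-1\\1&-1\end{bmatrix},\qquad B_m=\begin{bmatrix}1\\0\end{bmatrix}.$$
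For $\xi=(\sin s,-\cos s)^\top$ with $0<s\le\pi$, we have $h(t)=e^{-t}\sin(s-t)$ and
$$\int_0^\infty|h|\,dt=\frac{\sin s-\cos s}{2}+\frac{e^{-s}}{1-e^{-\pi}}.$$
The maximum occurs at $s\approx2.190$. There $\gamma=b=\sin s\approx0.8143$, $a=\sin s+\cos s\approx0.234$ and $d=1/\gamma$. Thus $c\approx0.176$. For $\kappa=10$, Theorems 1 and 2 give
$$7.08\le M^*\le U\le7.15$$
for every $M_x>\gamma$. No controller can improve on $U$ by one percent.

**Example 2 (transversality cannot be dropped).** Let
$$A_m=\begin{bmatrix}0&1\\-0.02&-0.2\end{bmatrix},\qquad B_m=\begin{bmatrix}0\\0.02\end{bmatrix}.$$
The impulse response of $x_1$ is $0.2e^{-t/10}\sin(t/10)$. Hence $\gamma_1:=\max_{\mathcal R}|x_1|=\coth(\pi/2)\in(1,1.1)$, and $|x_2|\le0.2\sqrt2$ on $\mathcal R$. It follows that $|\dot x_2|\le0.1$ on $\mathcal R$ when $|r|\le1$.

Every point of $\mathcal R$ lies on a trajectory with $|r|\le1$ that stays in $\mathcal R$ for all real times. Taylor's formula, applied forward or backward in time, gives the Landau-type inequality $x_2^2\le0.2(\gamma_1-|x_1|)$. Therefore
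$$\gamma_1^2-\|x\|^2\ge\gamma_1(\gamma_1-|x_1|)-x_2^2\ge x_2^2.$$
So $\gamma=\gamma_1>1=\|A_m^{-1}B_m\|$, and (3.9) holds. By Theorems 2 and 3, for fixed $M_x$ and large $\kappa$, both $U-M^*$ and $U-M^\circ$ lie between positive constants. The constant in statement 3 of Theorem 3 thus cannot be replaced by $o(1)$.

**Example 3 (the model in [1]).** The third-order example of [1] has $M_K=10$, $m_l=1$, $f_M=2.4$ and
$$-A_m^{-1}B_m=(2.885,\,-3.51,\,4.175)^\top/12.885.$$
In the original units, statement 1 of Theorem 3 gives $M^\circ>9.09$. The simulation in [1] uses $M_u=3$ and checks an online condition for one plant and one command. For the whole class, a faithful controller needs more than three times that value just to keep the state bounded from rest.

## 6 Conclusions

The best tuned offline test of [1] is optimal up to an additive constant for every stable controllable reference model. It is exact for static models, and it is optimal up to $O(1/\kappa)$ on an open dense set. For transversal models we found the sharp first correction to $M^*$ and a controller that attains it. The same orders hold from rest for faithful controllers.

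The constants depend on the reference model. The attaining controller uses exact measurements, and we do not claim that it converges to the unmodified reference trajectory. The exact constant from rest when $\operatorname{Sign}h$ is periodic, and the exact gain from earlier intervention, remain open.
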